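# THE PRICE OF A SINGLE ESTIMATOR IN THE NONPARAMETRIC COVARIANCE MODEL

Claude

*Autonomous unpublished manuscript*

*Abstract:* A conditional covariance matrix is used through features such as correlations, precision entries and Cholesky factors, and these can differ in smoothness. We ask whether one positive definite estimator can serve all of them at once. We consider fixed dimension, a scalar index and integrated squared error, with known bounds on the design density, eigenvalues, fourth moments and Hölder norm. If the first two conditional moments are Hölder continuous of order $1/2$, one positive definite, permutation equivariant estimator attains the rate $n^{-2\beta/(2\beta+1)}$ for every infinitely differentiable feature whose own curve has smoothness $\beta$. Neither the feature nor $\beta$ has to be specified. For a known Hölder order $\alpha<1/2$, the extra risk from using a single estimator is at most $n^{-\gamma+o(1)}$, where $\gamma=\min\{6\alpha/(4\alpha+1),\,16\alpha/(8\alpha+3)\}$. In dimension at least three, a risk of order $n^{-\gamma}$ is unavoidable, already for seven features. The threshold $1/2$ is then sharp, although each feature taken alone keeps its rate for all $\alpha>1/4$.

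*Key words and phrases:* Adaptive estimation, conditional covariance, minimax rate, oracle inequality, plug-in estimator, positive definiteness.

## 1. Introduction

A covariance matrix that changes with an index variable is seldom of interest only through its entries. Graphical modeling uses partial correlations, longitudinal analysis uses Cholesky factors, and risk management uses portfolio weights. These quantities need not be equally smooth. For example, a correlation can be stable while both variances fluctuate. Each quantity calls for its own bandwidth, but separately smoothed curves need not come from any one covariance matrix.

Yin, Geng, Li and Wang (2010) met this difficulty when they introduced the nonparametric covariance model. They used a common bandwidth to keep their kernel estimator positive definite, and they closed by asking for a framework that combines bandwidth flexibility, positive definiteness and permutation invariance. Chen and Leng (2015) obtained the first two properties by smoothing the entries of a modified Cholesky decomposition. That flexibility is tied to one parametrization and one ordering of the variables. Other work has developed the model in high dimensions (Chen and Leng (2016), and Wang, Peng, Li and Leng (2021)).

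Much is known about a single feature chosen in advance, notably a variance in the presence of a rough mean. See Wang, Brown, Cai and Levine (2008) for fixed designs, Shen, Gao, Witten and Han (2020) for random designs, and Aronow and Lopatto (2026) and Dobriban, Mukherjee, Robins and Wang (2026) for multivariate designs. Estimators that can be plugged into many finite-dimensional functionals were studied by Bickel and Ritov (2003), Qiu, Luedtke and Carone (2021), and Cho, Mukhin, Gan and Malenica (2023). Girolimetto, Panagiotelis, Di Fonzo and Li (2025) reconcile forecasts under nonlinear constraints by projection, and give conditions under which the total error falls. A bound on the total error, however, does not protect a smooth feature from the errors of a rough one. We know of no result that gives every nonlinear feature its own nonparametric rate within one estimator.

This paper determines when that is possible, for fixed dimension $p$, a scalar index and integrated squared error, under conditions (C1)–(C3) below. If the conditional moments are Hölder continuous of order $1/2$, one positive definite, permutation equivariant estimator is rate optimal for every coordinate of every smooth parametrization. This answers the question of Yin et al. (2010) at the level of rates. Below order $1/2$, and for $p\ge3$, no estimator has this property, and we find the exact exponent of the loss. The obstruction does not come from any one feature. The data can be compatible with two systems of relations among the moments that no matrix satisfies together.

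Section 2 gives the estimator and the main results. Section 3 describes the example behind the lower bound, and Section 4 discusses what remains open. All proofs are in the Appendix.

## 2. Simultaneous Estimation of Features

### 2.1. The model and estimator

Let $(X_i,U_i)$, $i=1,\dots,n$, be independent copies of $(X,U)\in\mathbb R^p\times[0,1]$. Given $U=u$, $X$ has mean $m(u)$ and covariance $\Sigma(u)$. Regard $Z=(X,XX^\top)$ as a point of $\mathbb R^d$, $d=p(p+3)/2$, with the Frobenius norm on the matrix part, and put
$$\theta(u)=E(Z\mid U=u)=\big(m(u),\ \Sigma(u)+m(u)m(u)^\top\big).$$
Estimating $(m,\Sigma)$ is the same as estimating $\theta$. For $K\ge2$, let
$$\Theta_K=\Big\{(m,M):\ K^{-1}I\preceq\begin{pmatrix}1&m^\top\\ m&M\end{pmatrix}\preceq KI\Big\}.$$
This set is compact and convex. On it, the Schur complement $M-mm^\top$ has eigenvalues in $[K^{-1},K]$. Every point within distance $1/(3K)$ of $\Theta_K$ lies in $\Theta_{2K}$. Our estimators take values in $\Theta_{2K}$, so their covariance matrices are positive definite.

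A *feature* is a function $\varphi:\mathbb R^d\to\mathbb R$. Let $\mathcal F_r$ consist of the $C^r$ features whose derivatives of orders $0,\dots,r$ have operator norm at most one everywhere. Call $\varphi$ *smooth* if it has bounded derivatives of all orders. After a cutoff outside $\Theta_{2K}$, every infinitely differentiable function of $(m,\Sigma)$ on $\{\Sigma\succ0\}$ is a smooth feature. Examples are correlations, partial correlations, and the entries of $\Sigma$, $\Sigma^{-1}$, $\log\Sigma$, $\Sigma^{-1}m$ and the Cholesky factors in any order. With $\|\cdot\|$ the norm of $L^2[0,1]$, the risk for $\varphi$ is
$$R(\hat\theta,\varphi)=E\|\varphi\circ\hat\theta-\varphi\circ\theta\|^2 .$$

The estimator uses $K$ and a Hölder order $\alpha\in(0,1/2]$. Define
$$\gamma=\min\Big\{\frac{6\alpha}{4\alpha+1},\frac{16\alpha}{8\alpha+3}\Big\},\qquad 
(\delta,k)=\begin{cases}\big(n^{-\gamma},\ \lceil n^{\gamma/(4\alpha)}\rceil\big),&\alpha<1/2,\\ \big(n^{-1}\log^4n,\ \lceil n^{1/2}\log^2n\rceil\big),&\alpha=1/2.\end{cases}\tag{2.1}$$
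The two expressions in $\gamma$ cross at $\alpha=1/8$. Also set
$$\varepsilon=n^{-\frac{\alpha}{2\alpha+1}}\log n,\quad N=\Big\lceil\frac{n}{32Kk}\Big\rceil,\quad s=\max\Big\{2\varepsilon,\frac{1}{8K\sqrt N}\Big\},\quad \tau=\frac{\delta}{s^4},\quad \eta=c_0\tau s^2,$$
where $c_0=c_0(p,K,\alpha)>0$ is fixed in Appendix B. The $k$ equal subintervals of $[0,1]$ are called *cells*.

For a polynomial $P(z)=c+\ell^\top z+z^\top Qz$ with $Q$ symmetric, write $P[y,y']=c+\ell^\top y+y^\top Qy'$. If $Y$ and $Y'$ are independent with mean $z$, then $P[Y,Y']$ is unbiased for $P(z)$.

Split the sample into three parts of size $\lfloor n/3\rfloor$. From each of the last two parts, use only an independent Poisson$(n/4)$ number of observations. If there are too few, return the pilot of Step 1. This has exponentially small probability and the losses are bounded, so we ignore it from now on.

**Step 1 (pilot).** Divide $[0,1]$ into $\lceil n^{1/(2\alpha+1)}\rceil$ equal bins, and the first part into $2\lceil\log n\rceil+1$ equal groups, discarding any remainder. In each bin, average $Z$ within each group, an empty average being zero. Take the coordinatewise median over groups and project it onto $\Theta_K$. Call the result $\tilde\theta$. For an interval $I$ with midpoint $u_I$, put $x_I=\tilde\theta(u_I)$.

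**Step 2 (separate curves).** Fix a finite list of features $\varphi_j\in\mathcal F_3$, with weights $\pi_j>0$, $\sum_j\pi_j\le1$. From the first two parts, compute an estimate $g_j$ of $\varphi_j\circ\theta$ that is constant on cells and takes values in $[-1,1]$. Any method is allowed, and a feature may be listed several times.

One choice, for a feature $\varphi$, is indexed by integers $(B,\nu,D)$. Divide $[0,1]$ into $B$ equal bins, and each bin into $\nu$ equal intervals. For each interval $I$ holding at least two observations of the second part, form the response $P_I^\varphi[Z,Z']$ from the first two. Here $P_I^\varphi$ is the second-order Taylor polynomial of $\varphi$ at $x_I$. In each bin, fit a polynomial of degree $D$ in $u_I$ to these responses by least squares, and truncate the fit to $[-1,1]$. On each cell, use the value of this fit at the cell's midpoint. The bandwidth is $1/B$.

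**Step 3 (reconciliation).** Start with $W_j=\pi_j$ and visit the cells from left to right. At cell $I$, let $w_j=W_j/\sum_iW_i$ and $\langle y,y'\rangle_w=\sum_jw_jy_jy'_j$, with norm $\|\cdot\|_w$. Define
$$\Phi_j(z)=s^{-2}\{\varphi_j(x_I+sz)-g_j(u_I)\}\quad\text{if }|\varphi_j(x_I)-g_j(u_I)|\le2s.\tag{2.2}$$
Otherwise set $\Phi_j\equiv0$ and call $j$ *silent* on $I$. Let $P_j$ be the second-order Taylor polynomial of $\Phi_j$ at $0$. Put $\ell_j=\nabla\Phi_j(0)$, $Tz=(\ell_j^\top z)_j$, $T^*y=\sum_jw_jy_j\ell_j$, and $\mathcal D=\{z:|z|\le2\varepsilon/s\}$. Let $z_0$ minimize $\|\Phi(0)+Tz\|_w$ over $\mathcal D$, and let $y_0=\Phi(0)+Tz_0$.

(i) If $\|y_0\|_w\ge1$, put $\hat z=z_0$, $\Psi\equiv y_0$ and $b_j=0$.

(ii) If $\|y_0\|_w<1$, let $\hat z$ minimize $F(z)=\|\Phi(z)\|_w^2+\operatorname{dist}(z,\mathcal D)^2$ over $\mathbb R^d$. With $\Gamma=I_d+T^*T$, put
$$v(z)=\Gamma^{-1}T^*P(z),\qquad\Psi(z)=P(z)-Tv(z),\qquad b_j=\ell_j^\top\Gamma^{-1}\ell_j .$$

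Ties are broken lexicographically. The estimator is
$$\hat\theta(u)=x_I+s\hat z,\qquad u\in I.\tag{2.3}$$
If $I$ holds at least $4N$ observations of the third part, split the first $4N$ into four groups of size $N$, with averages $\bar Z_1,\dots,\bar Z_4$. Put $Y_i=(\bar Z_i-x_I)/s$ and update
$$G_j=\Phi_j(\hat z)^2+\tau b_j+\Psi_j[Y_1,Y_2]\,(\Psi_j-26P_j)[Y_3,Y_4],\qquad W_j\leftarrow W_j\big(1+\eta G_j+\tfrac12\eta^2G_j^2\big).\tag{2.4}$$
Otherwise leave the weights unchanged.

**Remark 1.** A curve $g_j$ gains weight when $\hat\theta$ disagrees with it and the data do not. The obvious measure of disagreement with the data is $P_j^2$ at the true moments, but its estimate is too noisy in general. We use $P_j\Psi_j$, where $\Psi$ is a ridge residual with a small linear part. The term $\tau b_j$ pays for the linear part that remains.

**Remark 2.** Predicting against a weighted family of tests comes from defensive forecasting (Vovk, Takemura and Shafer (2005)) and multiobjective learning (Lee, Noarov, Pai and Roth (2022)). The multiplier in (2.4) is from Catoni (2012), and bonuses that offset variance appear in Auer, Cesa-Bianchi, Freund and Schapire (2002). The responses in Step 2 are second-order corrections of the kind used by Robins, Li, Tchetgen and van der Vaart (2008) and Shen et al. (2020).

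### 2.2. Theoretical properties

**Regularity conditions**

(C1) (The index variable) $U$ has a density between $K^{-1}$ and $K$ on $[0,1]$.

(C2) (The moments) $\theta(u)\in\Theta_K$ and $E(X_j^4\mid U=u)\le3K$ for all $u$ and all coordinates $j$.

(C3) (Smoothness) $|\theta(u)-\theta(u')|\le K|u-u'|^\alpha$ for all $u,u'$.

Let $\mathcal P_\alpha$ be the class of such distributions. Neither normality nor a smooth design density is assumed. Differentiable moments with bounded derivatives, as in Yin et al. (2010), fall under $\alpha=1/2$. All statements below are for sufficiently large $n$.

**Theorem 1.** *Under (C1)–(C3), the estimator (2.3) takes values in $\Theta_{2K}$ and satisfies, for every $j$,*
$$R(\hat\theta,\varphi_j)\le C\,E\|g_j-\varphi_j\circ\theta\|^2+C\delta\{1+\log(1/\pi_j)\},$$
*where $C$ depends only on $p$, $K$ and $\alpha$.*

The bound for one feature does not involve the errors of the other curves, which may be arbitrarily poor. In particular, no bandwidth has to be selected, because each feature can be listed with all bandwidths.

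We now list all features as well. For $3\le r\le n$, let $\mathcal N_r\subset\mathcal F_r$ be a smallest $n^{-1/2}$-net of $\mathcal F_r$ in the supremum norm on $\Theta_{2K}$. List each $\varphi\in\mathcal N_r$ with each curve of Step 2 having $B\le n$, $\nu\le n^2$ and $0\le D<n$, and give the pair weight $n^{-5}|\mathcal N_r|^{-1}$. Call the resulting estimator $\hat\theta^{*}$.

Let $\mathcal H(\beta,L)$ be the Hölder ball on $[0,1]$. Its members have derivatives of orders $0,\dots,\lceil\beta\rceil-1$ bounded by $L$, and the last of these is Hölder continuous of order $\beta-\lceil\beta\rceil+1$ with constant $L$. Put
$$S_n(\alpha,\beta)=\max\Big\{n^{-\frac{2\beta}{2\beta+1}},\ n^{-\frac{8\alpha\beta}{4\alpha\beta+2\alpha+\beta}}\Big\}.$$
This is the rate that Shen et al. (2020) found for a variance function. Its first term dominates when $\alpha\ge\beta/(4\beta+2)$, hence whenever $\alpha\ge1/4$.

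**Theorem 2.** *Let $r\ge3$, $\beta\ge\alpha$ and $L>0$. Under (C1)–(C3), every $\varphi\in\mathcal F_r$ with $\varphi\circ\theta\in\mathcal H(\beta,L)$ satisfies*
$$R(\hat\theta^{*},\varphi)\le C\{S_n(\alpha,\beta)+\delta\,n^{d/(2r)}\},\tag{2.5}$$
*where $C$ depends only on $p,K,\alpha,r,\beta,L$. The estimator does not depend on $\varphi,r,\beta$ or $L$.*

*The bound also holds for a $\Theta_{2K}$-valued version that is equivariant in distribution under permutations of the variables. If $\alpha=1/2$, this version can be taken nonrandomized and exactly equivariant.*

For a smooth feature, $r$ can be as large as we please. Taking $r>d(2\beta+1)/2$ gives the following.

**Corollary 1.** *Under (C1)–(C3) with $\alpha=1/2$, one positive definite, permutation equivariant estimator has risk $O(n^{-2\beta/(2\beta+1)})$ for every smooth feature $\varphi$ and every $\beta\ge1/2$ such that $\varphi\circ\theta$ lies in a Hölder ball of order $\beta$.*

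On $\Theta_{2K}$, the Stein and quadratic losses are bounded by $C|\hat\theta-\theta|^2$. For twice differentiable moments, the same estimator therefore has integrated Stein and quadratic risks $O(n^{-4/5})$, the order in Yin et al. (2010). It estimates every smoother feature faster.

### 2.3. The lower bound

**Theorem 3.** *Let $p\ge3$, $0<\alpha\le1/2$ and $r\ge3$. Estimators may be randomized and need not be positive definite. There is a constant $c>0$, not depending on $n$, for which the following hold.*

(a) *There are seven smooth features $\varphi_1,\dots,\varphi_7\in\mathcal F_r$, not depending on $n$, and known constants $g_1,\dots,g_7$, with this property. For every estimator $\hat\theta$, some distribution in $\mathcal P_\alpha$ and some $j$ satisfy*
$$\varphi_j\circ\theta\equiv g_j\qquad\text{and}\qquad R(\hat\theta,\varphi_j)\ge c\,n^{-\gamma}.$$

(b) *For fixed $\beta\ge\alpha$ and $L>0$, on which $c$ may depend,*
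$$\inf_{\hat\theta}\ \sup R(\hat\theta,\varphi)\ge c\{S_n(\alpha,\beta)+n^{-\gamma}\},$$
*where the supremum is over distributions in $\mathcal P_\alpha$ and features $\varphi\in\mathcal F_r$ with $\varphi\circ\theta\in\mathcal H(\beta,L)$.*

*Both parts hold even when $U$ is known to be uniform.*

By (a), the remainder $\delta$ in Theorem 1 is optimal up to a constant when $\alpha<1/2$, and up to $\log^4n$ when $\alpha=1/2$. By (b), Theorem 2 is optimal up to that logarithm and the factor $n^{d/(2r)}$ in its second term. As $r\to\infty$, the minimax exponent for $p\ge3$ is thus
$$\min\Big\{\frac{2\beta}{2\beta+1},\ \frac{8\alpha\beta}{4\alpha\beta+2\alpha+\beta},\ \frac{6\alpha}{4\alpha+1},\ \frac{16\alpha}{8\alpha+3}\Big\}.$$
The last two terms are the price of a single estimator. Since $\gamma<1$ for $\alpha<1/2$, the order $1/2$ in Corollary 1 cannot be lowered.

**Remark 3.** If $\alpha>1/4$, the fit of Step 2 estimates any one feature in $\mathcal F_3$ at the rate $n^{-2\beta/(2\beta+1)}$, and at the rate $n^{-1}$ if its curve is constant; see (C.1). For instance, when $\alpha=1/3$, the curve $\theta$ is estimable at the rate $n^{-2/5}$, and each constant feature at the rate $n^{-1}$. The best rate that one estimator can guarantee for constant features is $n^{-6/7+o(1)}$.

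**Remark 4.** The loss has to be integrated. Suppose an estimator has mean squared error $n^{-4/5+o(1)}$ at $u=1/2$, uniformly over moments with two bounded derivatives. Then, for some such distribution, some linear feature with bounded coefficients is constant in $u$ and yet has plug-in mean squared error at least $n^{-4/5-o(1)}$ at that point. See Appendix E.

## 3. Illustrative Example

Let $\theta_0=(0,I_p)$ and $p\ge3$, so that $d\ge9$. Choose eight orthonormal coordinates of $x-\theta_0$ and call them $x_{e1},\dots,x_{e4}$, $e=0,1$. In this section and Appendix D, $k$ is a free integer. Put
$$\kappa_i(u)=\cos\{\pi(ku-i)/2\}\,1\{|ku-i|<1\},\qquad i=0,\dots,k.$$
Then $\sum_i\kappa_i^2=1$ on $[0,1]$, and bumps of equal parity do not overlap.

Let $\theta=\theta_0+\sum_i\zeta_i$, where $\zeta_i$ occupies the four coordinates with $e=i\bmod2$. For an amplitude $a$, a sign $t$ and arbitrary signs $\xi_{i1},\xi_{i2},\xi_{i3}$, consider either
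$$\zeta_i=\big(a\kappa_i\xi_{i1},\ a\kappa_i\xi_{i2},\ t\,a^2\kappa_i^2\xi_{i1}\xi_{i2},\ 0\big)\tag{3.1}$$
or
$$\zeta_i=a\kappa_i\big(\xi_{i1},\ \xi_{i2},\ \xi_{i3},\ t\,\xi_{i1}\xi_{i2}\xi_{i3}\big).\tag{3.2}$$
Write $y_e=x_{e3}$ for (3.1), and $y_e=x_{e3}x_{e4}$ for (3.2). At every $u$, the curve $\theta$ satisfies the five relations
$$x_{01}^2+x_{11}^2=a^2,\qquad x_{e1}^2-x_{e2}^2=0,\qquad x_{e1}x_{e2}-t\,y_e=0\qquad(e=0,1).\tag{3.3}$$
The two values of $t$ give seven quadratic features in all.

Let $\mathcal L_t(x)$ be the sum of squared residuals in (3.3). For any $x$,
$$x_{e1}^2\le|x_{e1}x_{e2}|+|x_{e1}^2-x_{e2}^2|,\qquad 2|x_{e1}x_{e2}|\le|x_{e1}x_{e2}-y_e|+|x_{e1}x_{e2}+y_e|.$$
So the seven absolute residuals add up to at least $a^2$, and
$$\mathcal L_{+}(x)+\mathcal L_{-}(x)\ge a^4/7\qquad\text{for all }x\in\mathbb R^d.\tag{3.4}$$

Separate estimators can report all seven right-hand sides of (3.3). A single estimator has to decide between $t=1$ and $t=-1$. When the $\xi$'s are random, only triples of nearby observations carry information on $t$ in (3.1), and only quadruples do in (3.2). This produces the two exponents in (2.1).

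## 4. Concluding Remarks

Bandwidth flexibility, positive definiteness and permutation invariance are compatible, in all smooth parametrizations at once, under (C1)–(C3) with $\alpha=1/2$. The results concern rates, and we have not tried to make the constants practical. For a given list, Step 3 needs at most two $d$-dimensional minimizations per cell. The list behind Theorem 2 is very large, so that theorem is an existence result.

Several questions remain. The estimator uses $K$ and $\alpha$, and adaptation to an unknown $\alpha<1/2$ is open. The upper bounds hold for every $p$, but we have not shown that $\gamma$ is sharp for $p\le2$. Growing $p$ and a multivariate index also deserve study.

## Appendix

Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, do not depend on $n$, the distribution or the list.

### A. Preliminary facts

Put $q=\min(1,n/k)^4$. We have $N\asymp\max(1,n/k)$ and
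$$k\ge n^{\frac1{2\alpha+1}},\qquad k^{-4\alpha}+\varepsilon^6+n^{-1}\lesssim\delta,\qquad N\varepsilon^2\lesssim1,\qquad N^2\delta\lesssim1,\qquad kqN^3\delta^2\gtrsim1.\tag{A.1}$$
The first two statements follow directly from (2.1). For the others there are three cases.

* If $\alpha\le1/8$, then $k\asymp n^{4/(8\alpha+3)}$, $N=1$ and $kq\delta^2=n^4k^{-3}\delta^2\asymp1$.
* If $1/8<\alpha<1/2$, then $k\asymp n^{3/(8\alpha+2)}$ and $q=1$. Also $N\varepsilon^2\to0$, $N^2\delta\asymp n^{(2\alpha-1)/(4\alpha+1)}$ and $kN^3\delta^2\asymp1$.
* If $\alpha=1/2$, then $q=1$, $N\varepsilon^2\asymp N^2\delta\asymp1$ and $kN^3\delta^2\asymp\log^4n$.

Consequently $s^2\asymp1/N$, $\tau\lesssim1$, and $s\le1/(8K)$ for large $n$.

**Lemma 1.** *The event $\mathcal E=\{\sup_u|\tilde\theta(u)-\theta(u)|\le\varepsilon\}$ has probability $1-O(n^{-1})$.*

*Proof.* By (C1)–(C3), a group average in a bin estimates $\theta$ at the bin's midpoint with mean squared error at most $Cn^{-2\alpha/(2\alpha+1)}\log n$. For fixed $c>0$, its error exceeds $c\varepsilon$ with probability at most $C/\log n$. A coordinate of the median can err by that much only if half of the groups do. This has probability at most $(4C/\log n)^{\log n}=o(n^{-2})$. Take a union bound over bins and coordinates. Finally, $\theta$ varies by $o(\varepsilon)$ on a bin, and projection onto $\Theta_K$ does not increase the error. $\square$

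For an interval $I$ of length $|I|\le n^{-1/(2\alpha+1)}$, put $\theta_I=E(Z\mid U\in I)$. On $\mathcal E$, for $\varphi\in\mathcal F_3$,
$$|\theta_I-x_I|\le2\varepsilon,\qquad\big|\varphi(\theta_I)-E\{\varphi(\theta(U))\mid U\in I\}\big|\le K^2|I|^{2\alpha}.\tag{A.2}$$
The second bound follows by expanding $\varphi$ about $\theta_I$, since the linear term has mean zero.

### B. Proof of Theorem 1

The main step is a deterministic property of Step 3. In every cell, each $\Phi_j$ has Hessian of norm at most one, and
$$|\nabla\Phi_j|\le s^{-1},\qquad|\Phi_j(0)|\le2s^{-1},\qquad\sup_{\mathcal D}|\Phi_j-P_j|\le\rho:=2\varepsilon^3/s^2.\tag{B.1}$$
The ball $\mathcal D$ has radius at most one, and $\rho^2\lesssim\tau$ by (A.1).

**Lemma 2.** *In every cell, $|\hat z|\le5/2$, $0\le b_j\le|\ell_j|^2$ and $\sum_jw_jb_j\le d$. Moreover:*

(a) *For every $z\in\mathcal D$,*
$$\|\Phi(\hat z)\|_w^2+\|\Psi(z)\|_w^2\le13\langle P(z),\Psi(z)\rangle_w+3\rho^2 .$$

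(b) *Each $\Psi_j$ is a polynomial of degree at most two. Its linear and quadratic coefficients have operator norm at most $1+\sqrt{b_j}$, and $|\Psi_j(0)|\le|\Phi_j(0)|+2|\ell_j|$.*

*Proof.* On $\mathcal D$, both $P_j(z)$ and $\Phi_j(z)$ are within $1/2$ of $\Phi_j(0)+\ell_j^\top z$.

*Case (i).* Optimality of $z_0$ on the convex set $\mathcal D$ gives $\langle y_0,T(z-z_0)\rangle_w\ge0$. Hence
$$\langle P(z),y_0\rangle_w\ge\|y_0\|_w^2-\tfrac12\|y_0\|_w\ge\tfrac12\|y_0\|_w^2 .$$
Also $\|\Phi(z_0)\|_w\le\frac32\|y_0\|_w$. This proves (a), and the other claims are immediate.

*Case (ii).* We have $F(\hat z)\le F(z_0)\le9/4$, so $|\hat z|\le5/2$. Fix $z\in\mathcal D$ and write $v=v(z)$. Since $T^*\Psi(z)=\Gamma v-T^*Tv=v$,
$$\langle P(z),\Psi(z)\rangle_w=\|\Psi(z)\|_w^2+|v|^2.\tag{B.2}$$
If $|v|\ge1$, then $F(\hat z)\le\frac94|v|^2$, and (a) follows from (B.2).

If $|v|<1$, the segment from $z$ to $z-v$ lies in the ball of radius two, where $|\nabla\Phi_j-\ell_j|\le2$. Therefore
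$$|\Phi_j(z-v)-\Psi_j(z)|\le|\Phi_j(z-v)-\Phi_j(z)+\ell_j^\top v|+|\Phi_j(z)-P_j(z)|\le2|v|+\rho .$$
Since $\operatorname{dist}(z-v,\mathcal D)\le|v|$,
$$F(\hat z)\le F(z-v)\le3\|\Psi(z)\|_w^2+13|v|^2+3\rho^2 ,$$
and (a) again follows from (B.2).

As $\Gamma\succeq I_d$, we have $b_j\le|\ell_j|^2$ and $\sum_jw_jb_j=\operatorname{tr}(I_d-\Gamma^{-1})\le d$. The operator $\Gamma^{-1/2}T^*$ has norm at most one, so $|\ell_j^\top\Gamma^{-1}T^*y|\le\sqrt{b_j}\,\|y\|_w$. The quadratic part of every $P_i$ is bounded by $|z|^2/2$, so that of $\Psi_j$ is bounded by $(1+\sqrt{b_j})|z|^2/2$. The linear coefficient of $\Psi_j$ is $\Gamma^{-1}\ell_j$, whose norm is at most $\sqrt{b_j}$. Finally, $v(0)=\Gamma^{-1}T^*(y_0-Tz_0)$ has norm at most two, which bounds $\Psi_j(0)$. $\square$

Since $s|\hat z|\le5/(16K)$, the estimator takes values in $\Theta_{2K}$. The complement of $\mathcal E$ contributes $O(n^{-1})$ to the risk. We now condition on the first two parts and assume $\mathcal E$.

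*One update.* By Poissonization, the data in different cells are independent. The count in a cell has mean between $n/(4Kk)$ and $Kn/(4k)$, and this mean is at least $4N$ when $N>1$. So cell $I$ produces an update with probability $q_I\asymp q$.

Let $E_I$ denote expectation given the earlier cells and given that $I$ produces an update. Under $E_I$, the vectors $Y_1,\dots,Y_4$ are independent. Their mean is $z=(\theta_I-x_I)/s$, which lies in $\mathcal D$ by (A.2), and $E_I|Y_i|^2\le1+C/(Ns^2)\le C$. Put $A_j=\Phi_j(\hat z)^2+\Psi_j(z)^2$. Then
$$E_IG_j=A_j+\tau b_j-26P_j(z)\Psi_j(z).\tag{B.3}$$
By Lemma 2(b) and (B.1),
$$E_I\Psi_j[Y_1,Y_2]^2\le\Psi_j(z)^2+C(1+b_j),\qquad E_I(\Psi_j-26P_j)[Y_3,Y_4]^2\le Cs^{-2}.$$
Also $\Phi_j(\hat z)^2\le Cs^{-2}$, $b_j\le s^{-2}$ and $\tau\le C$. Independence then gives $E_IG_j^2\le C_1s^{-2}(A_j+b_j+1)$, where $C_1$ does not depend on $c_0$. Choose $c_0$ so that $c_0C_1\max(1,\tau)\le1$ for all $n$. Then
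$$\eta E_IG_j^2\le A_j+\tau b_j+\tau.\tag{B.4}$$

Write $\mu_j=1+\eta G_j+\eta^2G_j^2/2$, which is at least $1/2$. Lemma 2 and (B.3) give $\sum_jw_jE_IG_j\le-\sum_jw_jA_j+\tau d+6\rho^2$. With (B.4) and Jensen's inequality,
$$E_I\log\sum_jw_j\mu_j\le C\eta\tau.\tag{B.5}$$

For all real $y$, $\log(1+y+y^2/2)\ge y-y^2/2$. Indeed, the left side is at least $y$ for $y\le0$, and at least $\log(1+y)$ for $y\ge0$. Using (B.3), (B.4) and $26P_j\Psi_j\le\Psi_j^2/2+338P_j^2$, we obtain
$$E_I\log\mu_j\ge\eta\big\{\tfrac12\Phi_j(\hat z)^2-338P_j(z)^2-\tfrac12\tau\big\}.\tag{B.6}$$

*Summing over cells.* Let $e_{jI}=\varphi_j(\theta_I)-g_j(u_I)$. In cell $I$, $P_j(z)^2\le2s^{-4}e_{jI}^2+2\rho^2$. The final weights satisfy $\log W_j\le\log\sum_iW_i$. Take expectations, and apply (B.6) on the left and (B.5) on the right. The value $\Phi_j(\hat z)$ in cell $I$, denoted $\Phi_{jI}$, is determined before the data in $I$ are seen. Hence
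$$\sum_Iq_IE\Phi_{jI}^2\le C\sum_Iq_I(s^{-4}e_{jI}^2+\tau)+2\eta^{-1}\log(1/\pi_j).$$
Multiply by $s^4/(kq)$. By (A.1), $s^4/(\eta kq)\asymp1/(kqN^3\delta)\lesssim\delta$. Therefore
$$\frac1k\sum_Is^4E\Phi_{jI}^2\le\frac Ck\sum_Ie_{jI}^2+C\delta\{1+\log(1/\pi_j)\}.\tag{B.7}$$

If $j$ is not silent on $I$, then $|\varphi_j\circ\hat\theta-g_j|=s^2|\Phi_{jI}|$ there. If it is silent, then $|e_{jI}|\ge s$ by (A.2). Since $|\hat\theta-\theta_I|\le7s/2$, we then have $|\varphi_j\circ\hat\theta-g_j|\le9|e_{jI}|/2$ on $I$. So the right side of (B.7), with a larger $C$, also bounds $E\|\varphi_j\circ\hat\theta-g_j\|^2$.

Finally, (A.2), (C1) and Jensen's inequality give
$$\frac1k\sum_Ie_{jI}^2\le C\|g_j-\varphi_j\circ\theta\|^2+Ck^{-4\alpha}.$$
The triangle inequality and integration over the first two parts complete the proof. $\square$

### C. Proof of Theorem 2

On a bounded convex subset of $\mathbb R^d$ with nonempty interior, a $C^r$ ball has an $\epsilon$-net in the supremum norm with log-cardinality at most $C\epsilon^{-d/r}$ (van der Vaart and Wellner (1996, Theorem 2.7.1)). So entries from $\mathcal N_r$ have $\log(1/\pi_j)\le Cn^{d/(2r)}$.

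Let $g=\varphi\circ\theta$, and let $\psi\in\mathcal N_r$ be within $n^{-1/2}$ of $\varphi$. Then $R(\hat\theta^*,\varphi)\le2R(\hat\theta^*,\psi)+8/n$. By Theorem 1, it suffices to find one listed curve for $\psi$ that estimates $g$ with risk $O(S+\delta)$, where $S=S_n(\alpha,\beta)$.

Take $D=\lceil\beta\rceil-1$, $B=\lceil S^{-1/(2\beta)}\rceil$ and $\nu=\lceil\max(n,S^{-1/(4\alpha)})/B\rceil$, and put $l=B\nu\ge n$. These values are listed, and $\nu\to\infty$. Condition on the first part, assume $\mathcal E$, and fix a bin.

On this bin, $g$ is within $CB^{-\beta}$ of a polynomial $g_0$ of degree $D$. The intervals $I$ supply responses independently, with probabilities of order $(n/l)^2$. Each response has bounded variance and mean $P_I^\psi(\theta_I)$. By (A.2) and Taylor's theorem, this mean differs from $g_0(u_I)$ by at most
$$\omega=C\big(B^{-\beta}+l^{-\min(\beta,1)}+l^{-2\alpha}+\varepsilon^3+n^{-1/2}\big).$$

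Let $V_I$ be the vector of monomials of degree at most $D$ in $u_I$, after rescaling the bin to $[0,1]$. Put $n_*=n^2/(Bl)$ and $H=n_*^{-1}\sum V_IV_I^\top$, the sum being over intervals that supply a response. The eigenvalues of $EH$ are bounded above and away from zero, and $E|H-EH|^2\le C/n_*$. So, outside an event of probability $C/n_*$, $H$ has such eigenvalue bounds too, and there are at most $Cn_*$ responses.

Given such a set of intervals, the fitted coefficients differ from those of $g_0$ by a bias $O(\omega)$ and a random error of variance $O(1/n_*)$. On the exceptional event, truncation bounds the error. Thus, at every point, the truncated fit has mean squared error at most
$$C\big(B^{-2\beta}+l^{-2\min(\beta,1)}+l^{-4\alpha}+\varepsilon^6+n^{-1}+Bl/n^2\big).\tag{C.1}$$
If $g$ is constant, the first two terms are absent and one may take $B=1$, $l=n$. This is used in Remark 3.

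Since $S^{1+1/(2\beta)}\ge n^{-1}$ and $S^{1+1/(2\beta)+1/(4\alpha)}\ge n^{-2}$, we have $Bl/n^2\lesssim S$. So (C.1) is $O(S+\varepsilon^6)$. Making the fit constant on cells adds $Ck^{-2\min(\beta,1)}$. For $\alpha\le\beta\le1$ this is $O(S)$, because $k\ge n^{1/(2\beta+1)}$. For $\beta>1$ it is $O(k^{-4\alpha})=O(\delta)$. This proves (2.5).

Permutations of the variables act on $\mathbb R^d$ as isometries that preserve $\Theta_K$, $\Theta_{2K}$, $\mathcal F_r$ and $\mathcal P_\alpha$. Apply a uniformly random permutation to the data, compute $\hat\theta^*$, and permute back. The result $\theta'$ is equivariant in distribution and satisfies (2.5).

For $\alpha=1/2$, let $\bar\theta=E'\theta'$, where $E'$ averages over the permutation and the Poisson counts. This estimator is nonrandomized and equivariant, and lies in $\Theta_{2K}$ by convexity. Expansion about $\bar\theta$ gives
$$|\varphi(\bar\theta)-E'\varphi(\theta')|\le E'|\theta'-\bar\theta|^2\le E'|\theta'-\theta|^2 .$$
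Here $s\asymp\varepsilon$, so Lemmas 1 and 2 give $E|\theta'(u)-\theta(u)|^4\lesssim\varepsilon^4+n^{-1}\lesssim\delta$. Hence $R(\bar\theta,\varphi)\le2R(\theta',\varphi)+C\delta$. $\square$

### D. Proof of Theorem 3

Under the base distribution, $U$ is uniform and $X\sim N(0,I_p)$ is independent of $U$. Fix disjoint open balls $O_0,O_1\subset\mathbb R^p$. The constant function and the coordinates of $Z$ are linearly independent on each ball. So there are bounded functions $h_e:\mathbb R^p\to\mathbb R^d$, vanishing outside $O_e$, with $Eh_e(X)=0$ and $E\{Zh_e(X)^\top\}=I_d$.

Let $e(i)=i\bmod2$, and let $\zeta_i$ vanish where $\kappa_i$ does. The density
$$1+\sum_i\zeta_i(u)^\top h_{e(i)}(x)\tag{D.1}$$
relative to the base distribution has uniform $U$ and $\theta=\theta_0+\sum_i\zeta_i$. Below, the $\zeta_i$ are bounded by $Ca$ and have Lipschitz constant at most $Cak$, with $a=c_1k^{-\alpha}$. For small $c_1$, (D.1) lies in $[1/2,3/2]$ and defines a member of $\mathcal P_\alpha$.

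Give the $\zeta_i$ independent priors, and replace $n$ by a Poisson$(2n)$ sample size. Total variation bounds in this experiment hold for $n$ observations up to $o(1)$. The regions $\{\kappa_i>0\}\times O_{e(i)}$ are disjoint, and the observations in region $i$ depend only on $\zeta_i$. The mixture distribution is therefore a product over regions, even though neighboring bumps overlap.

**Lemma 3.** *Consider two priors for $\zeta_i$, each with mean zero and $|\zeta_i|\le Ca$, and suppose $na^2/k\le1$. Let $\Delta_j$ be the largest difference between their mixed moments of order $j$, over all coordinates and all arguments $u_1,\dots,u_j$. The squared Hellinger distance between the two mixture distributions on region $i$ is at most*
$$C\sum_{j\ge1}\frac{(Cn/k)^j}{j!}\Delta_j^2 .$$

*Proof.* The number $n_i$ of points in the region is Poisson with mean $\lambda\le Cn/k$. The two likelihood ratios $\Lambda,\Lambda'$ with respect to the base process are prior averages of $\prod\{1+\zeta_i(U)^\top h_{e(i)}(X)\}$, the product being over these points.

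For $|y|\le1/2$, $\log(1+y)\ge y-y^2$. Jensen's inequality and the zero prior mean thus give $\Lambda\ge\upsilon^{-n_i}$, where $\upsilon=e^{Ca^2}$. The squared Hellinger distance is therefore at most $E_0\{\upsilon^{n_i}(\Lambda-\Lambda')^2\}$, where $E_0$ refers to the base process.

Expand $\Lambda-\Lambda'$ over subsets of the points. Given $n_i$ and the $U$'s, the vectors $h_{e(i)}(X)$ are independent with mean zero, so the terms are orthogonal. A term of order $j$ is bounded by $C^j\Delta_j$. Hence
$$E_0\{(\Lambda-\Lambda')^2\mid n_i\}\le\sum_j\binom{n_i}{j}C^j\Delta_j^2 .$$
Finally, $E_0\{\upsilon^{n_i}\binom{n_i}{j}\}=e^{\lambda(\upsilon-1)}(\lambda\upsilon)^j/j!$ and $\lambda(\upsilon-1)\le C$. $\square$

*Part (a).* Let the $\xi$'s be independent uniform signs, and compare $t=1$ with $t=-1$. Squared Hellinger distance is subadditive over products.

For $\alpha\ge1/8$, use (3.1) with $k=\lceil n^{3/(8\alpha+2)}\rceil$. A mixed moment depends on $t$ only if each of the first three coordinates occurs an odd number of times. So $\Delta_1=\Delta_2=0$ and $\Delta_j\le2a^{j+1}$. The total squared Hellinger distance is at most
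$$Cka^2(na^2/k)^3=Cn^3a^8/k^2\le Cc_1^8 .$$

For $\alpha<1/8$, use (3.2) with $k=\lceil n^{4/(8\alpha+3)}\rceil$. Now all four coordinates must occur an odd number of times. So $\Delta_j=0$ for $j\le3$, and $\Delta_j\le2a^j$. The total is at most
$$Ck(na^2/k)^4=Cn^4a^8/k^3\le Cc_1^8 .$$

In both cases $k\ge n^{1/(2\alpha+1)}$, so Lemma 3 applies, and $a^4\asymp n^{-\gamma}$. For small $c_1$, the two mixtures are within $1/2$ in total variation. By (3.4), every estimator satisfies
$$E_+\int\mathcal L_+(\hat\theta(u))\,du+E_-\int\mathcal L_-(\hat\theta(u))\,du\ge a^4/14 .$$
So, for some $t$ and some choice of signs, one of the five relations that hold has integrated mean squared residual at least $a^4/140$.

It remains to place the features in $\mathcal F_r$. Compose the seven quadratics with a fixed smooth, compactly supported map $\chi:\mathbb R^d\to\mathbb R^d$ that is the identity on $\Theta_{2K}$, and multiply them by a small constant. Applying the last bound to the estimator $\chi\circ\hat\theta$ proves (a).

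*Part (b).* The term $n^{-\gamma}$ comes from (a). The term $n^{-2\beta/(2\beta+1)}$ is the classical bound for a linear feature. It follows by tilting the base distribution along one coordinate of $h_0$, with $B\asymp n^{1/(2\beta+1)}$ disjoint smooth bumps of height $cB^{-\beta}$, and applying Assouad's lemma (Tsybakov (2009, Section 2.7)). Condition (C3) holds because $\beta\ge\alpha$.

The remaining term matters only if $\alpha<\beta/(4\beta+2)$. In that case take
$$k=\lceil n^{2/(1+4\alpha+2\alpha/\beta)}\rceil\ge n,\qquad B=\lceil k^{2\alpha/\beta}\rceil\le k .$$
Fix a smooth function $f\not\equiv0$, with values in $[0,1]$ and support in $[1/4,3/4]$. For $\sigma\in\{0,1\}^B$, put $f_\sigma(u)=\sum_{b=0}^{B-1}\sigma_bf(Bu-b)$ and $\zeta_i=(a\kappa_if_\sigma\xi_{i1},0,0,0)$. The feature $x_{01}^2+x_{11}^2$ then has the curve $a^2f_\sigma^2$, whatever the signs. This curve lies in $\mathcal H(\beta,L)$ for small $c_1$.

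Changing one entry of $\sigma$ changes the curve by a squared $L^2$ distance of order $a^4/B$, on a set disjoint from those for other entries. It affects $O(k/B)$ regions, each with $\Delta_1=0$ and $\Delta_j\le2a^j$. By Lemma 3, the squared Hellinger distance is at most $Cn^2a^4/(kB)\le Cc_1^4$. Assouad's lemma, applied to the mixtures, gives risk at least
$$ca^4\asymp n^{-8\alpha\beta/(4\alpha\beta+2\alpha+\beta)} .$$
The features are placed in $\mathcal F_r$ as in (a). $\square$

### E. Proof of Remark 4

Choose $a=n^{-2/5+o(1)}$ exceeding both $n^{-2/5}$ and the worst-case root mean squared error at $1/2$ by a diverging factor. Let $f$ be a smooth compactly supported bump with $f(0)=1$. Put $h=Ca^{1/2}$ and $t=c(nha^2)^{-1/2}$, so that $t\to0$ and $t=n^{-o(1)}$. Tilt the base distribution by $h_0$ to obtain
$$\theta^\pm(u)=\theta_0+af\{(u-1/2)/h\}\,(1,\pm t,0,\dots,0).$$
Both curves have two bounded derivatives. For small $c$, the two sampling distributions are within $1/2$ in total variation.

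In coordinates centered at $\theta_0$, the feature $\varphi_\pm=x_2\mp tx_1$ vanishes along $\theta^\pm$. With probability tending to one, the first coordinate of $\hat\theta(1/2)$ is at least $a/2$. On that event, $|\varphi_+|+|\varphi_-|\ge ta$ at $\hat\theta(1/2)$. So for one of the two signs, the corresponding feature has mean squared error at least $ct^2a^2=n^{-4/5-o(1)}$. $\square$

## References

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Auer, P., Cesa-Bianchi, N., Freund, Y. and Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* **32**, 48-77.

Bickel, P. J. and Ritov, Y. (2003). Nonparametric estimators which can be "plugged-in". *Ann. Statist.* **31**, 1033-1053.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* **48**, 1148-1185.

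Chen, Z. and Leng, C. (2015). Local linear estimation of covariance matrices via Cholesky decomposition. *Statist. Sinica* **25**, 1249-1263.

Chen, Z. and Leng, C. (2016). Dynamic covariance models. *J. Amer. Statist. Assoc.* **111**, 1196-1207.

Cho, B., Mukhin, Y., Gan, K. and Malenica, I. (2023). Kernel debiased plug-in estimation: simultaneous, automated debiasing without influence functions for many target parameters. arXiv:2306.08598.

Dobriban, E., Mukherjee, R., Robins, J. M. and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

Girolimetto, D., Panagiotelis, A., Di Fonzo, T. and Li, H. (2025). Forecast reconciliation with non-linear constraints. arXiv:2510.21249.

Lee, D., Noarov, G., Pai, M. and Roth, A. (2022). Online minimax multiobjective optimization: multicalibeating and other applications. *Adv. Neural Inf. Process. Syst.* **35**.

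Qiu, H., Luedtke, A. and Carone, M. (2021). Universal sieve-based strategies for efficient estimation using machine learning tools. *Bernoulli* **27**, 2300-2336.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* **2**, 335-421.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* **48**, 3589-3618.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

Vovk, V., Takemura, A. and Shafer, G. (2005). Defensive forecasting. *Proceedings of the Tenth International Workshop on Artificial Intelligence and Statistics.*

Wang, H., Peng, B., Li, D. and Leng, C. (2021). Nonparametric estimation of large covariance matrices with conditional sparsity. *J. Econometrics* **223**, 53-72.

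Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* **36**, 646-664.

Yin, J., Geng, Z., Li, R. and Wang, H. (2010). Nonparametric covariance model. *Statist. Sinica* **20**, 469-479.
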